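\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[sort]{natbib}
\usepackage{hyperref}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Asymptotic Normality of the Regularized LRT: \\ A Direct Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Choi, Ng and Lim showed that the likelihood ratio test (LRT) statistic of a linearly shrunken sample covariance matrix is asymptotically normal in high dimension, both for the identity and for a spiked population covariance. Their proof imports the central limit theorem of Bai and Silverstein, the substitution principle and an expansion for spiked models, and then evaluates contour integrals. We give a short proof that uses none of these. The observations are added one at a time while a multiple of the identity is removed at a constant rate. At the right rate the log-determinant is a martingale plus an explicit drift, and one Riemann sum gives its asymptotic mean and variance. The spikes and the centering by the sample mean enter only through the starting matrix. The proof keeps the original four moment assumption, and it covers every bounded covariance matrix and every limit $\gamma\in(0,\infty)$ of $p/n$.
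\end{abstract}

\section{Introduction}\label{Intro}

When the dimension $p$ of the data is comparable to the sample size $n$, the chi-square approximations of classical multivariate analysis fail. A basic example is the likelihood ratio test (LRT) of $\mathcal{H}_0:\Sigma=\I_p$, whose normal limit for $p/n\to\gamma\in(0,1)$ was found by \citet{Bai2009}. To gain power, \citet{Choi2015} shrink the unbiased and centered sample covariance matrix $\bS_n$ toward the identity. Their regularized LRT (rLRT) is
\[
{\rm rLRT}(\lambda)=\Tr(\widehat\Sigma)-\log\det\widehat\Sigma-p,\qquad
\widehat\Sigma=\lambda\bS_n+(1-\lambda)\I_p,\quad 0<\lambda<1 .
\]
They prove that it is asymptotically normal under the null (their Theorem 1) and under a spiked alternative (their Theorem 2), with explicit centering, mean and variance.

Their proof rests on three results. The first is the central limit theorem (CLT) for linear spectral statistics of \citet{Bai2004}, which requires truncation of the data, bounds on extreme eigenvalues, tightness of the resolvent process on a contour and a separate analysis of the bias. The second is the substitution principle of \citet{Zheng2015}, which accounts for the sample mean. The third is the expansion of the centering term for spiked models by \citet{Wang2014}. Several pages of residue calculations follow. The unit circle formulas of \citet{WangYao2013} can shorten such calculations, but they presuppose the general CLT, other versions of which are proved by \citet{Lytova2009}, \citet{Shcherbina2011} and \citet{Najim2016}. The regularized log-determinant itself is treated directly by \citet{Hachem2008} and \citet{Hachem2012}, for Gram matrices with a variance profile. They assume eight and sixteen moments, respectively, study fluctuation and bias separately, and do not subtract the sample mean.

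In this paper we prove both theorems of \citet{Choi2015} from the martingale CLT, without citing any limit theorem for random matrices. We join a nonrandom matrix to the sample matrix by $n$ steps and expand each increment of the log-determinant to second order. The first order terms are martingale differences, and the second order terms add up to the asymptotic mean. The sample mean is handled by appending a constant coordinate to each observation, as one does for the intercept in a regression.

The path is borrowed from earlier work. The closest source is \citet{Cheng2024}, who add observations one at a time and lower a multiple of the population covariance so that traces of the resolvent are approximate martingales. They use this to approximate the risk of ridge regression. Adding rank one terms successively goes back to \citet{Marcenko1967}, and offsetting each by a shift is the barrier method of \citet{Batson2012}. The analogue in continuous time is the method of characteristics \citep{Huang2019,Soosten2019}. Expanding a telescoped log-determinant to second order is familiar from Girko's approach to random determinants; see \citet{Nguyen2014}. Our contribution is to show that this expansion, taken along a path with nonrandom shifts, yields the whole limit law of the rLRT. We have not seen this argument elsewhere.

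Section \ref{RMT} sets up the model and states two propositions. Section \ref{MainRes} states the theorems, Section \ref{Num} records the resulting power function, and Section \ref{Disc} comments on the method. Appendix \ref{Pf} contains all proofs.

\section{Random matrix theory}\label{RMT}

The model is that of \citet{Choi2015}. The variables $z_{kj}$ are real, independent and identically distributed, with $Ez_{11}=0$, $Ez_{11}^2=1$ and $Ez_{11}^4=3$. Put $\bz_k=(z_{k1},\ldots,z_{kp})^\top$, $\bar\bz=n^{-1}\sum_{k=1}^n\bz_k$ and
\[
\bS_n=\frac1{\tn}\sum_{k=1}^n\Sigma_p^{1/2}(\bz_k-\bar\bz)(\bz_k-\bar\bz)^\top\Sigma_p^{1/2},\qquad \tn=n-1 .
\]
Here $\Sigma_p$ is nonrandom and nonnegative definite, with spectral distribution $H_p$. We always assume that $y:=p/\tn\to\gamma\in(0,\infty)$; this ratio is denoted by $\tilde\gamma'$ in \citet{Choi2015}. With $\psi(x)=\lambda x+1-\lambda$ and $t=(1-\lambda)/\lambda$, the rLRT is the sum over the eigenvalues of $\bS_n$ of
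\begin{equation}\label{eqn:g}
g(x)=\psi(x)-\log\psi(x)-1=\lambda(x-1)-\log(1-\lambda)-\log(1+x/t).
\end{equation}

\subsection{Limiting spectral distribution}

The generalized Mar\v{c}enko--Pastur law $F^{\gamma,H}$ is needed only to express the centering term, and we use only its definition \citep{Silverstein1995}. Let $H$ be a distribution with compact support in $[0,\infty)$. Then $(1-\gamma)\delta_0+\gamma F^{\gamma,H}$ is the distribution on $[0,\infty)$ whose Stieltjes transform $\underline m(z)$ solves
$z=-1/\underline m+\gamma\int a(1+a\underline m)^{-1}dH(a)$ for ${\rm Im}(z)>0$. Letting $z\to-t$, we see that the positive number $q=\underline m(-t)$ satisfies
\begin{equation}\label{eqn:q}
\gamma\int\frac{x}{x+t}\,dF^{\gamma,H}(x)=1-tq=\gamma\int\frac{aq}{1+aq}\,dH(a).
\end{equation}
By monotonicity the second equation has only one positive root, and
\begin{equation}\label{eqn:qbound}
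\Big\{t+\gamma\int a\,dH(a)\Big\}^{-1}\le q\le 1/t .
\end{equation}
The next proposition is a variational form of the known formula for the Shannon transform; see \citet{Tulino2004}. We include its proof.

\begin{proposition}\label{Prop1}
Let $\Psi^{\gamma,H}(s)=\gamma\int\log(1+as)\,dH(a)+ts-1-\log(ts)$. Then
\[
\int x\,dF^{\gamma,H}=\int a\,dH,\qquad
\gamma\int\log(1+x/t)\,dF^{\gamma,H}=\min_{s>0}\Psi^{\gamma,H}(s)=\Psi^{\gamma,H}(q).
\]
\end{proposition}

\subsection{Central limit theorem for the log-determinant}

Define
\[
\bx_k=\frac1{\sqrt n}\binom{1}{\bz_k}\in\mathbb{R}^{p+1},\qquad W=\sum_{k=1}^n\bx_k\bx_k^\top,\qquad \tau(A)=\frac1n\Tr(A),
\]
so that $E(\bx_k^\top A\bx_k)=\tau(A)$. For a nonnegative definite matrix $\Gamma$ of order $p+1$, let
\begin{equation}\label{eqn:V}
V(\Gamma)=\inf_{b>0}\big\{\log\det(\Gamma+b\I)+n(b-1-\log b)\big\}.
\end{equation}
If $\Gamma$ is positive definite, differentiation shows that the infimum is attained at the unique positive root $b$ of
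\begin{equation}\label{eqn:b}
b\{1+\tau(G_0)\}=1,\qquad G_0=(\Gamma+b\I)^{-1}.
\end{equation}

\begin{proposition}\label{Prop2}
Let $\Gamma$ and $D$ be nonrandom symmetric matrices of order $p+1$, with $\Gamma$ positive definite and the operator norms $\|\Gamma^{-1}\|$ and $\|D\|$ bounded in $n$. With $b$ and $G_0$ as in (\ref{eqn:b}), suppose that $b^2\tau(G_0^2)\to\kappa$ and $\tau(D^2-2bDG_0)\to\omega$. Then $\kappa<1$, and
\[
U_n=\Tr\{D(W-\I)\}-\log\det(\Gamma+W)+V(\Gamma)
\]
is asymptotically normal with mean $-\frac12\log(1-\kappa)$ and variance $2\omega-2\log(1-\kappa)$.
\end{proposition}

The idea is to pass from $\Gamma+b\I$ to $\Gamma+W$ by adding $\bx_k\bx_k^\top-(b/n)\I$ at step $k$. If $R$ is the current inverse, the log-determinant changes by about $\log(1+\bx_k^\top R\bx_k)-b\tau(R)$. By (\ref{eqn:b}), the slope of $\log(1+\cdot)$ at $\tau(G_0)$ is exactly $b$. The linear part of the change is therefore a constant plus the martingale difference $b\{\bx_k^\top R\bx_k-\tau(R)\}$.

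\section{Main results}\label{MainRes}

Let $M=M(\lambda,\gamma)<0<N=N(\lambda,\gamma)$ be the roots of $tm^2+(t+\gamma-1)m-1=0$. These are the constants $M$ and $N$ of \citet{Choi2015}. For $H=\delta_1$, equation (\ref{eqn:q}) says that $q=N$. We write $w=N/(1+N)$.

\begin{theorem}\label{Thm1}
Fix $\lambda\in(0,1)$. Suppose that $\|\Sigma_p\|$ is bounded and that $H_p$ converges weakly to $H$. Then
\[
T_n(g)={\rm rLRT}(\lambda)-p\int g\,dF^{y,H_p}
\]
is asymptotically normal with mean $\mu(g)=-\frac12\log(1-\kappa)$ and variance $v(g)=2\omega-2\log(1-\kappa)$, where
\begin{equation}\label{eqn:kappa}
\kappa=\gamma\int\Big(\frac{aq}{1+aq}\Big)^2dH(a),\qquad
\omega=\gamma\int\Big(\lambda^2a^2-\frac{2\lambda a^2q}{1+aq}\Big)dH(a).
\end{equation}
If $H=\delta_1$, and in particular if $\Sigma_p=\I_p$, then
\begin{align}
\mu(g)&=-\tfrac12\log(1-\gamma w^2)\nonumber\\
&=-\frac{\log\sqrt{(1+\lambda\gamma)^2-4\lambda^2\gamma}}{2}
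+\frac1{4\pi}\int_0^{2\pi}\log(1+\lambda\gamma-2\lambda\sqrt\gamma\cos\theta)\,d\theta,\label{eqn:mean}\\
v(g)&=2\{\lambda^2\gamma-2\lambda\gamma w-\log(1-\gamma w^2)\}\nonumber\\
&=2\Big\{-\frac\lambda M-\lambda(1+\gamma-\lambda\gamma)+\frac{\lambda\gamma}{1+N}-\log\frac{M-N}{M(1+N)}\Big\}.\label{eqn:var}
\end{align}
\end{theorem}

The case $\Sigma_p=\I_p$, $\gamma<1$ is Theorem 1 of \citet{Choi2015}. Its centering term has a closed form. By (\ref{eqn:g}), (\ref{eqn:q}) and Proposition \ref{Prop1},
\begin{equation}\label{eqn:center}
\int g\,dF^{y,\delta_1}=w-\log\{(1-\lambda)(1+N)\}+\frac1y\log(tN),
\end{equation}
where $N$ and $w$ are evaluated at $(\lambda,y)$.

A spiked model also has $H=\delta_1$, so Theorem \ref{Thm1} already gives its limit law. What remains is to expand the centering term. Put
\[
d(a,\gamma)=\lambda(a-1)-\log\frac{1+aN(\lambda,\gamma)}{1+N(\lambda,\gamma)} .
\]

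\begin{theorem}\label{Thm2}
Fix $\lambda\in(0,1)$. Let the eigenvalues of $\Sigma_p$ be fixed numbers $a_1,\ldots,a_K\ge0$, listed with multiplicity, and $p-K$ ones. Then $T_n(g)$ is asymptotically normal with mean (\ref{eqn:mean}) and variance (\ref{eqn:var}), and
\begin{equation}\label{eqn:spike}
\int g\,dF^{y,H_p}=\int g\,dF^{y,\delta_1}+\frac1p\sum_{i=1}^Kd(a_i,y)+O(n^{-2}).
\end{equation}
If no $a_i$ lies in $[1-\sqrt\gamma,1]$, and in particular if $|a_i-1|>\sqrt\gamma$ for all $i$, this can be written as
\begin{equation}\label{eqn:spikeC}
\int g\,dF^{y,H_p}=\Big(1-\frac Kp\Big)\int g\,dF^{y,\delta_1}+\frac KpC(\lambda,y)+O(n^{-2}).
\end{equation}
Here $C(\lambda,y)=K^{-1}\sum_ic(a_i)$ and, with $\varphi(a)=a+ya/(a-1)$ and $M,N$ evaluated at $(\lambda,y)$,
\begin{align*}
c(a)={}&\lambda(a-1)-\log\psi\{\varphi(a)\}-\frac{\log(-M)}y-\log\frac{1-a}{1+aM}+\frac1{1+aM}-\frac1{1-a}\\
&+\frac1{t(M-N)}\Big\{\frac{a(M+1)}{1+aM}-\frac{ayM^2}{(1+aM)(M+1)}-1+\frac{yM^2}{(M+1)^2}\Big\}\\
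&-\frac1{t(M+1)(N+1)}\Big\{\frac{ay}{1-a}+\frac{y(2MN+M+N)}{(M+1)(N+1)}\Big\}.
\end{align*}
\end{theorem}

This contains Theorem 2 of \citet{Choi2015}, with two misprints corrected. Their display of (\ref{eqn:spikeC}) has an extra factor $p$ on the left, which is absent from their proof and their Corollary 1. They also print $\varphi$ with $\gamma$ in place of $y$. That changes the centering of the rLRT by $O(|y-\gamma|)$, which does not affect the limit law but does affect the stated remainder.

Taking $K=1$ and $a_1=1+\beta$ gives the case of compound symmetry.

\begin{corol}\label{Cor1}
Let $\Sigma_p=\I_p+(\beta/p){\rm J}_p$, where ${\rm J}_p$ is the matrix of ones and $\beta\ge-1$. Then ${\rm rLRT}(\lambda)-p\int g\,dF^{y,\delta_1}$ is asymptotically normal with mean $\mu(g)+\lambda\beta-\log(1+\beta w)$ and variance $v(g)$.
\end{corol}

\section{Testing the identity covariance matrix}\label{Num}

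Let $\Phi$ be the standard normal distribution function. The variance (\ref{eqn:var}) exceeds $2\gamma(\lambda-w)^2$ and so is positive. A test of $\mathcal H_0$ with asymptotic level $\alpha$ therefore rejects when
\[
{\rm rLRT}(\lambda)>p\int g\,dF^{y,\delta_1}+\mu(g)+v(g)^{1/2}\Phi^{-1}(1-\alpha).
\]
By (\ref{eqn:mean})--(\ref{eqn:center}), this threshold needs no numerical integration. By Theorem \ref{Thm2}, the power against spikes $a_1,\ldots,a_K$ tends to
\[
1-\Phi\Big\{\Phi^{-1}(1-\alpha)-v(g)^{-1/2}\sum_{i=1}^Kd(a_i,\gamma)\Big\}.
\]

\section{Discussion}\label{Disc}

We end with three comments. First, the choice of martingale is what shortens the proof. The usual decomposition conditions the final statistic on the first $k$ observations. Its variance involves products of conditional expectations of resolvents, and it gives no information on the mean. Our increments involve only the resolvent of the observations already seen, and the same trace $\tau(R^2)$ governs both the variance and the mean.

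Second, the argument answers two points raised in the discussion of \citet{Choi2015}. They expect their theorems to extend to $\gamma\ge1$, and they observe numerically that their formula for compound symmetry remains accurate for close spikes $0<\beta<\sqrt\gamma$. Theorems \ref{Thm1} and \ref{Thm2} confirm both. No distinction of cases arises, because we work at the single point $-t$, whose distance from the spectrum is always at least $t$.

Finally, we do not reprove the CLT of \citet{Bai2004} for all analytic functions, since the rLRT involves only a trace and one log-determinant. Asymptotic normality for general $\Sigma_p$ can also be deduced from that CLT and \citet{Zheng2015}. We state it because our proof gives it at no extra cost.

\appendix

\section{Proof of the main theorems}\label{Pf}

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The symbol $O(\cdot)$ denotes a bound with a nonrandom constant, in operator norm for matrices, and $O_2(\cdot)$ denotes a bound in $L^2$. All bounds are uniform in $k\le n$. We use three textbook facts. In the first two, $Y_1,\ldots,Y_n$ are square integrable martingale differences, which may depend on $n$, and $E_{k-1}$ is the conditional expectation given the past.
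\begin{itemize}
\item Martingale CLT \citep[Corollary 3.1 and the remarks after it]{Hall1980}. If $\sum_kE_{k-1}Y_k^2$ tends in probability to a constant $v$, and $\sum_kE\{Y_k^2I(|Y_k|>\eps)\}\to0$ for every $\eps>0$, then $\sum_kY_k$ is asymptotically normal with mean $0$ and variance $v$.
\item Burkholder's inequality \citep[Theorem 2.10]{Hall1980}, combined with Minkowski's: $\|\sum_kY_k\|_4^2\le C\sum_k\|Y_k\|_4^2$ for an absolute constant $C$.
\item Gronwall's inequality. If $0\le e_k\le a+(C/n)\sum_{j<k}e_j$ for $0\le k\le n$, then $e_k\le a\exp(C)$.
\end{itemize}
We also use the function $\chi(u)=\min(u^2,|u|^3)$, which satisfies $\chi(u+u')\le8\chi(u)+8\chi(u')$.

\subsection{Proof of Proposition \ref{Prop1}}

We regard $t>0$ as a variable and drop the superscripts. Multiply (\ref{eqn:q}) by $t$ and let $t\to\infty$. Since $tq\to1$ by (\ref{eqn:qbound}), we get $\int x\,dF=\int a\,dH$. Next, $s\Psi'(s)$ is increasing and vanishes at $q$ by (\ref{eqn:q}), so $q$ minimizes $\Psi$. As $q=\underline m(-t)$ is smooth in $t$ and $\Psi'(q)=0$, the total derivative of $\Psi(q)$ in $t$ is $q-1/t$. By (\ref{eqn:q}), this is also the derivative of $\gamma\int\log(1+x/t)\,dF$. Both functions vanish as $t\to\infty$, because $0\le\Psi(q)\le\Psi(1/t)$ and $F$ has a finite mean. Hence they are equal. \qed

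\subsection{Proof of Proposition \ref{Prop2}}

Define
\[
A_k=\Gamma+\sum_{j\le k}\bx_j\bx_j^\top+\Big(1-\frac kn\Big)b\I,\qquad G_k=A_k^{-1},\qquad
R_k=\Big(A_{k-1}-\frac bn\I\Big)^{-1},
\]
and $\alpha_k=\bx_k^\top R_k\bx_k\ge0$. The matrices $G_k$ and $R_k$ have norm at most $\|\Gamma^{-1}\|$, and $R_k$ depends only on $\bx_1,\ldots,\bx_{k-1}$. By (\ref{eqn:b}), $b_*\le b\le1$ for a constant $b_*>0$. Put $\sigma_k=b^2\tau(G_k^2)$. Since $\|bG_0\|\le1$, we have $\sigma_0\le b\tau(G_0)=1-b\le1-b_*$, and so $\kappa<1$. Moments of quadratic forms in $\bx_k$ are taken from Lemma \ref{quad} below, applied conditionally on the past.

\medskip\noindent\emph{Step 1: traces along the path.} We show that
\begin{equation}\label{eqn:traces}
\begin{gathered}
\tau(G_k)=\tau(G_0)+O_2(n^{-1}),\qquad \tau(DG_k)=\tau(DG_0)+O_2(n^{-1/2}),\\
\sigma_k=\frac{\sigma_0}{1-\sigma_0k/n}+O_2(n^{-1/2}).
\end{gathered}
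\end{equation}
We have $G_{k-1}=R_k-(b/n)R_k^2+O(n^{-2})$, and $A_k=R_k^{-1}+\bx_k\bx_k^\top$. By the Sherman--Morrison formula,
\begin{equation}\label{eqn:Delta}
\Delta_k:=G_k-G_{k-1}=\frac bnR_k^2-P_k+O(n^{-2}),\qquad P_k=\frac{R_k\bx_k\bx_k^\top R_k}{1+\alpha_k}.
\end{equation}
The matrix $P_k$ has rank one, and $0\le\Tr(P_k)\le\|R_k\|$.

Let $B=O(1)$ be a symmetric matrix depending only on $\bx_1,\ldots,\bx_{k-1}$. Put $\beta=\bx_k^\top R_kBR_k\bx_k$, $\bar\beta=\tau(R_kBR_k)$ and $\bar\alpha=\tau(R_k)$. Then
\[
\Tr(BP_k)=\frac{\beta}{1+\alpha_k}=\frac{\bar\beta}{1+\bar\alpha}+\frac L{1+\alpha_k},\qquad
L=\beta-\bar\beta-\frac{\bar\beta(\alpha_k-\bar\alpha)}{1+\bar\alpha}.
\]
By Lemma \ref{quad}, $E_{k-1}L=0$, and both $E_{k-1}L^2$ and $E_{k-1}(\alpha_k-\bar\alpha)^2$ are $O(n^{-1})$. Hence
\[
\Big|E_{k-1}\frac L{1+\alpha_k}\Big|=\Big|E_{k-1}\Big(\frac L{1+\alpha_k}-\frac L{1+\bar\alpha}\Big)\Big|\le E_{k-1}|L(\alpha_k-\bar\alpha)|=O(n^{-1}).
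\]
By (\ref{eqn:Delta}), $\Tr(B\Delta_k)=b\bar\beta-\Tr(BP_k)+O(n^{-1})$. Since $b=1/\{1+\tau(G_0)\}$ and $\bar\alpha=\tau(G_{k-1})+O(n^{-1})$, it follows that
\begin{equation}\label{eqn:step}
\Tr(B\Delta_k)=\xi_k+O\big(|\tau(G_{k-1})-\tau(G_0)|+n^{-1}\big),\qquad E_{k-1}\xi_k=0,\quad \xi_k=O_2(n^{-1/2}).
\end{equation}

Take $B=\I$, sum over $k$ and divide by $n$. The $\xi_k$ are orthogonal, so $e_k=\|\tau(G_k)-\tau(G_0)\|_2$ satisfies $e_k\le C/n+(C/n)\sum_{j<k}e_j$. Gronwall's inequality gives the first claim in (\ref{eqn:traces}). Now (\ref{eqn:step}) shows that $\Tr(B\Delta_k)=O_2(n^{-1/2})$ for every $B$ as above. The choice $B=D$ gives the second claim.

For the third, the choice $B=\I$ and (\ref{eqn:Delta}) give $b\,\Tr(P_k)=\sigma_{k-1}+O_2(n^{-1/2})$, where $\Tr(P_k)$ and $\sigma_{k-1}$ are bounded. Also $\Tr(\Delta_k^2)=\{\Tr(P_k)\}^2+O(n^{-1})$ by (\ref{eqn:Delta}). With $B=G_{k-1}$ we obtain
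\[
\sigma_k-\sigma_{k-1}=\frac{b^2}n\big\{2\Tr(G_{k-1}\Delta_k)+\Tr(\Delta_k^2)\big\}=\frac{\sigma_{k-1}^2}n+O_2(n^{-3/2}).
\]
The sequence $\sigma_0/(1-\sigma_0k/n)$ satisfies the same recursion with error $O(n^{-2})$. Both sequences are bounded, so Gronwall's inequality, applied to their $L^2$ distance, proves the third claim.

Since $R_k=G_{k-1}+O(n^{-1})$, we conclude that, in probability,
\begin{equation}\label{eqn:riemann}
\Lambda_n:=\frac1n\sum_{k=1}^nb^2\tau(R_k^2)\longrightarrow\int_0^1\frac{\kappa\,ds}{1-\kappa s}=-\log(1-\kappa)=:\ell .
\end{equation}

\medskip\noindent\emph{Step 2: telescoping.} Put $h(u)=u-\log(1+u)$ and
\[
u_k=b(1+\alpha_k)-1=b\{\alpha_k-\tau(G_0)\},\qquad \eta_k=b\{\alpha_k-\tau(R_k)\}.
\]
Comparing both $A_k$ and $A_{k-1}$ with $R_k^{-1}$, we find
\begin{align*}
\log\det A_k-\log\det A_{k-1}&=\log(1+\alpha_k)-\log\det\Big(\I+\frac bnR_k\Big)\\
&=-\log b+u_k-h(u_k)-b\tau(R_k)+\frac{b^2}{2n}\tau(R_k^2)+O(n^{-2})\\
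&=(b-1-\log b)+\eta_k-h(u_k)+\frac{b^2}{2n}\tau(R_k^2)+O(n^{-2}).
\end{align*}
As $A_0=\Gamma+b\I$ and $A_n=\Gamma+W$, summation over $k$ gives
\begin{equation}\label{eqn:decomp}
U_n=\sum_{k=1}^nY_k+\sum_{k=1}^nh(u_k)-\frac{\Lambda_n}2+O(n^{-1}),\qquad
Y_k=\bx_k^\top(D-bR_k)\bx_k-\tau(D-bR_k).
\end{equation}

\medskip\noindent\emph{Step 3: variance and mean.} The $Y_k$ are martingale differences. By Lemma \ref{quad}, (\ref{eqn:traces}) and (\ref{eqn:riemann}),
\[
\sum_kE_{k-1}Y_k^2=\frac2n\sum_k\tau\{(D-bR_k)^2\}+O(n^{-1/2})\longrightarrow2\omega+2\ell
\]
in probability. Lemma \ref{quad} also gives $\sum_kE\chi(Y_k)\to0$, which implies the Lindeberg condition. Thus $\sum_kY_k$ is asymptotically normal with mean $0$ and variance $2\omega+2\ell$.

It remains to show that $\sum_kh(u_k)\to\ell$ in probability. We have $u_k\ge b_*-1$, and on this range $|h(u)-u^2/2|\le C\chi(u)$. Moreover $u_k-\eta_k=O_2(n^{-1})$ by (\ref{eqn:traces}), while $\eta_k=O_2(n^{-1/2})$ and $E\chi(\eta_k)=o(n^{-1})$ by Lemma \ref{quad}. Hence $\sum_kE|h(u_k)-\eta_k^2/2|\to0$. Now split $\eta_k^2$ according to whether $|\eta_k|\le1$ or $|\eta_k|>1$. This writes $\sum_k(\eta_k^2-E_{k-1}\eta_k^2)$ as a sum of two martingales. The first has second moment at most $\sum_kE\chi(\eta_k)$, and the second has $L^1$ norm at most $2\sum_kE\chi(\eta_k)$. Both tend to zero. Therefore
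\[
\sum_kh(u_k)=\frac12\sum_kE_{k-1}\eta_k^2+o_P(1)=\Lambda_n+o_P(1),
\]
and the proposition follows from (\ref{eqn:riemann}) and (\ref{eqn:decomp}). \qed

\subsection{Proof of Theorem \ref{Thm1}}

We may assume that $\Sigma_p$ is invertible. Indeed, by Proposition \ref{Prop1}, $T_n(g)$ is continuous in $\Sigma_p$ for fixed $n$, so adding a sufficiently small multiple of $\I_p$, tending to zero with $n$, changes it by $o_P(1)$. For $\eps\ge0$, let $U_n(\eps)$ be the statistic $U_n$ formed with
\[
\Gamma_\eps=\diag(\eps,\Gamma'),\qquad \Gamma'=\frac{\tn t}n\Sigma_p^{-1},\qquad D=\diag(0,\lambda\Sigma_p).
\]
We compute its three terms. First,
\[
\Tr\{D(W-\I)\}=\lambda\Tr(\bS_n-\Sigma_p)+\frac\lambda{n\tn}\sum_{j\ne k}\bz_j^\top\Sigma_p\bz_k ,
\]
and the last term has second moment $2\lambda^2\Tr(\Sigma_p^2)/(n\tn)\to0$. Second, the Schur complement of the corner entry $1$ in $\Gamma_0+W$ is
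$\Omega=\Gamma'+n^{-1}\sum_k(\bz_k-\bar\bz)(\bz_k-\bar\bz)^\top$. Thus $\det(\Gamma_\eps+W)=\det\Omega+\eps\det(\Omega+\bar\bz\bar\bz^\top)$, that is,
\[
\log\det(\Gamma_\eps+W)=\log\det\Gamma'+\log\det(\I_p+\bS_n/t)+\log\{1+\eps(1+\bar\bz^\top\Omega^{-1}\bar\bz)\}.
\]
The last term is nonnegative and has expectation $O(\eps)$, since $\|\Omega^{-1}\|\le\|\Gamma'^{-1}\|=O(1)$ and $E(\bar\bz^\top\bar\bz)=p/n$. Third, after the substitution $b=\tn ts/n$, the function minimized in (\ref{eqn:V}) equals
\[
\log\det\Gamma'+\tn\Psi^{y,H_p}(s)+\{\tn\log(n/\tn)-1\}+\log(1+\eps/b).
\]
The minimizer of $\Psi^{y,H_p}$ is bounded away from zero by (\ref{eqn:qbound}), so Proposition \ref{Prop1} gives
\[
V(\Gamma_\eps)=\log\det\Gamma'+p\int\log(1+x/t)\,dF^{y,H_p}+O(n^{-1}+\eps).
\]
Combining the three terms with (\ref{eqn:g}) and $p\int x\,dF^{y,H_p}=\Tr(\Sigma_p)$, we get
\begin{equation}\label{eqn:approx}
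E|T_n(g)-U_n(\eps)|\le C(n^{-1/2}+\eps),
\end{equation}
where $C$ depends on neither $n$ nor $\eps$.

Now fix $\eps>0$ and write the root of (\ref{eqn:b}) as $b=\tn ts_n/n$. Then
\[
bG_0=\diag\Big(\frac b{\eps+b},\ s_n\Sigma_p(\I_p+s_n\Sigma_p)^{-1}\Big).
\]
The sequence $s_n$ is bounded, and (\ref{eqn:b}) reads $1-ts_n=y\int as_n(1+as_n)^{-1}dH_p+O(n^{-1})$. Every limit point of $s_n$ therefore solves the second equation in (\ref{eqn:q}), so $s_n\to q$. Hence Proposition \ref{Prop2} applies to $U_n(\eps)$, with $\kappa$ and $\omega$ given by (\ref{eqn:kappa}). The limit law does not depend on $\eps$, and by (\ref{eqn:approx}) it is also the limit law of $T_n(g)$.

For $H=\delta_1$ we have $\kappa=\gamma w^2$ and $\omega=\lambda^2\gamma-2\lambda\gamma w$. This gives the first expressions in (\ref{eqn:mean}) and (\ref{eqn:var}). To match them with the second, note that the quadratic equation for $M$ and $N$ gives
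\begin{equation}\label{eqn:roots}
-1/M=tN=1-\gamma w,\qquad t(1+aM)(1+aN)=(1-a)(t+a)-\gamma a\quad(a\in\mathbb R).
\end{equation}
Since $1/(1+N)=1-w$, we get $(M-N)/\{M(1+N)\}=1-w+w(1-\gamma w)=1-\gamma w^2$, and (\ref{eqn:var}) follows. Also $t=(1-\gamma w)(1-w)/w$ and $\lambda(1+t)=1$, whence
\[
1+\lambda\gamma-2\lambda\sqrt\gamma\cos\theta=\frac\lambda w\big|1-\sqrt\gamma\,we^{i\theta}\big|^2 .
\]
As $\gamma w^2<1$, the logarithm of this function has average $\log(\lambda/w)$ over $[0,2\pi]$. Multiplying its values at $0$ and $\pi$ gives $(1+\lambda\gamma)^2-4\lambda^2\gamma=(\lambda/w)^2(1-\gamma w^2)^2$. This proves (\ref{eqn:mean}). \qed

\subsection{Proof of Theorem \ref{Thm2}}

The limit law is the case $H=\delta_1$ of Theorem \ref{Thm1}. From here on, $M$, $N$, $w$ and (\ref{eqn:roots}) are taken at the ratio $y$. We have
\[
\Psi^{y,H_p}(s)=\Psi^{y,\delta_1}(s)+\frac1{\tn}\sum_{i=1}^K\log\frac{1+a_is}{1+s},
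\]
and $N$ minimizes $\Psi^{y,\delta_1}$. Thus $f(r)=\Psi^{y,H_p}(e^r)$ satisfies $f'(\log N)=O(n^{-1})$ and $f''(r)\ge te^r$. By (\ref{eqn:qbound}), both $\log N$ and the minimizer of $f$ are bounded, so they differ by $O(n^{-1})$. By convexity, $\min f=f(\log N)+O(n^{-2})$. Proposition \ref{Prop1} and (\ref{eqn:g}) now give (\ref{eqn:spike}).

To obtain (\ref{eqn:spikeC}), we check that $c(a)=\int g\,dF^{y,\delta_1}+d(a,y)$. For $a>1$, and for $0\le a<1-\sqrt\gamma$ when $n$ is large, $\varphi(a)\ge0$. By (\ref{eqn:roots}),
\[
\psi\{\varphi(a)\}\,\frac{1-a}{1+aM}=(1-\lambda)(1+aN).
\]
So the three logarithmic terms of $c(a)$ are well defined, and their sum is $-\log\{(1-\lambda)(1+aN)\}+y^{-1}\log(tN)$. Next, $tMN=-1$ and $t(1+M)(1+N)=-y$. The first brace in $c(a)$ therefore equals
\[
\frac{a-1}{1+aM}\Big\{1-\frac{yM^2}{(1+M)^2}\Big\}=\frac{a-1}{1+aM}\cdot\frac{tM(M-N)}{1+M},
\]
and the second and third lines of $c(a)$ reduce to
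\[
\frac1{1+M}-\frac1{1+aM}\qquad\mbox{and}\qquad\frac a{1-a}+\frac M{1+M}+w .
\]
Together with $1/(1+aM)-1/(1-a)$, they add up to $w$. Comparison with (\ref{eqn:center}) completes the proof. \qed

\subsection{Technical lemma}

\begin{lemma}\label{quad}
Let $Q=\bx_1^\top A\bx_1-\tau(A)$. Uniformly over nonrandom symmetric matrices $A$ with $\|A\|\le C$,
\[
EQ=0,\qquad EQ^2=\frac2n\tau(A^2)+O(n^{-3/2}),\qquad E\chi(Q)=o(n^{-1}).
\]
\end{lemma}

\begin{proof}
Index the entries of $A$ by $0,\ldots,p$ and write $z_i=z_{1i}$. Then
\[
nQ=\sum_{i\ge1}A_{ii}(z_i^2-1)+2\sum_{i\ge1}z_i\sum_{1\le j<i}A_{ij}z_j+2\sum_{i\ge1}A_{i0}z_i ,
\]
which has mean zero. The variables $z_i^2-1$ and $z_iz_j$ $(j<i)$ are orthogonal, with variances $2$ and $1$. Each row of $A$ has bounded Euclidean norm. So the first two sums together have second moment $2\sum_{i,j\ge1}A_{ij}^2=2\Tr(A^2)+O(1)$, and the third is $O_2(1)$. This gives the formula for $EQ^2$.

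Given $\eps>0$, write $z_i^2-1=f_1(z_i)+f_2(z_i)$, where both parts have mean zero, $f_1$ is bounded and $\|f_2(z_i)\|_2\le\eps$. Let $nQ''=\sum_{i\ge1}\{A_{ii}f_2(z_i)+2A_{i0}z_i\}$ and $Q'=Q-Q''$. Then $\|Q''\|_2^2\le C(\eps^2n^{-1}+n^{-2})$. Burkholder's inequality, applied to the sums over $j$ and then to the sum over $i$, gives $\|Q'\|_4\le C_\eps n^{-1/2}$. Hence
\[
nE\chi(Q)\le8n\|Q'\|_4^3+8n\|Q''\|_2^2\le C'_\eps n^{-1/2}+C'\eps^2 .
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2009)]{Bai2009}
Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. \emph{Ann. Statist.} 37, 3822--3840.

\bibitem[Bai and Silverstein(2004)]{Bai2004}
Bai, Z. and Silverstein, J.~W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.

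\bibitem[Batson et~al.(2012)]{Batson2012}
Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

\bibitem[Cheng and Montanari(2024)]{Cheng2024}
Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52. arXiv:2210.08571.

\bibitem[Choi et~al.(2015)]{Choi2015}
Choi, Y.-G., Ng, C.~T. and Lim, J. (2015). Regularized LRT for large scale covariance matrices: one sample problem. arXiv:1502.00384.

\bibitem[Hachem et~al.(2012)]{Hachem2012}
Hachem, W., Kharouf, M., Najim, J. and Silverstein, J.~W. (2012). A CLT for information-theoretic statistics of non-centered Gram random matrices. \emph{Random Matrices Theory Appl.} 1. arXiv:1107.0145.

\bibitem[Hachem et~al.(2008)]{Hachem2008}
Hachem, W., Loubaton, P. and Najim, J. (2008). A CLT for information-theoretic statistics of Gram random matrices with a given variance profile. \emph{Ann. Appl. Probab.} 18, 2071--2130.

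\bibitem[Hall and Heyde(1980)]{Hall1980}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem[Huang and Landon(2019)]{Huang2019}
Huang, J. and Landon, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175, 209--253.

\bibitem[Lytova and Pastur(2009)]{Lytova2009}
Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.} 37, 1778--1840.

\bibitem[Mar\v{c}enko and Pastur(1967)]{Marcenko1967}
Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

\bibitem[Najim and Yao(2016)]{Najim2016}
Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. \emph{Ann. Appl. Probab.} 26, 1837--1887.

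\bibitem[Nguyen and Vu(2014)]{Nguyen2014}
Nguyen, H.~H. and Vu, V. (2014). Random matrices: law of the determinant. \emph{Ann. Probab.} 42, 146--167.

\bibitem[Shcherbina(2011)]{Shcherbina2011}
Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. arXiv:1101.3249.

\bibitem[Silverstein(1995)]{Silverstein1995}
Silverstein, J.~W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55, 331--339.

\bibitem[Tulino and Verd\'u(2004)]{Tulino2004}
Tulino, A.~M. and Verd\'u, S. (2004). \emph{Random Matrix Theory and Wireless Communications}. Now Publishers.

\bibitem[von Soosten and Warzel(2019)]{Soosten2019}
von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24.

\bibitem[Wang et~al.(2014)]{Wang2014}
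Wang, Q., Silverstein, J.~W. and Yao, J. (2014). A note on the CLT of the LSS for sample covariance matrix from a spiked population model. \emph{J. Multivariate Anal.} 130, 194--207.

\bibitem[Wang and Yao(2013)]{WangYao2013}
Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. \emph{Electron. J. Stat.} 7, 2164--2192.

\bibitem[Zheng et~al.(2015)]{Zheng2015}
Zheng, S., Bai, Z. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. \emph{Ann. Statist.} 43, 546--591.

\end{thebibliography}

\end{document}
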